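\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\posp}{\mathrm{Span}_+}
\newcommand{\spn}{\mathrm{Span}}
\newcommand{\oms}{\Omega_{s+}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\rank}[1]{\mathsf{Rank}\{#1\}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Continuous Feedback Stabilization of a Linear System with Nonnegative Sparse Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
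\maketitle

\begin{abstract}
This paper asks when a continuous-time system $\dot x=Ax+Bu$ with $N$ states can be stabilized by a continuous static feedback whose value is always nonnegative and has at most $s$ nonzero entries. For $s\geq2$, we prove that this is possible exactly when the system is stabilizable with nonnegative inputs and $s\geq N-\rank{A}$. The same test is valid for $s=1$ under rank hypotheses, for instance when $A$ is nonsingular and $\rank{B}\geq3$. A planar example shows that some such hypothesis is needed. In all these cases the feedback can be chosen globally Lipschitz, smooth away from the origin, and globally exponentially stabilizing, and sparsity does not lower the supremum of the attainable decay rates. The proof combines degree theory with convex integration. For $s\geq2$ and nonlinear control-affine systems of input rank at least three, it also gives a necessary and sufficient homotopy condition for sparse stabilization by feedback that is smooth away from the origin.
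\end{abstract}

\section{Introduction}
A controllability test tells us that a suitable input exists for each initial state. To use such inputs on a plant, one usually needs a feedback law, preferably one that depends continuously on the state. For unconstrained linear systems, pole placement supplies it. For convex input constraints, locally chosen inputs can be averaged into a continuous feedback. Neither method applies to inputs that must be nonnegative and sparse, since an average of sparse vectors is generally not sparse. Controllability with such inputs was characterized by Joseph~\cite{joseph}. We study the corresponding feedback question: how many one-sided actuators must be allowed to work simultaneously for a continuous, time-invariant, memoryless controller to stabilize a continuous-time linear system?

\subsection{Motivation}
Consider a vehicle whose thrusters can only push and share a supply that feeds at most $s$ of them at once. A natural rule is to select the thrusters that decrease a Lyapunov function fastest. This rule jumps wherever two thrusters tie, and the state may slide along the set of ties. The result is chattering, whose effective input is no longer sparse. A Lipschitz feedback has no such difficulty. Its closed loop has unique solutions, and each thruster is throttled down to zero before its share of the supply passes to another. However, for $s=1$ the plant is uncontrolled at every handover, so it is not clear that such a feedback can stabilize an unstable system that needs many actuators.

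\subsection{Related work}
\subsubsection{Sparsity and nonnegativity constraints}
Brammer~\cite{brammer} characterized controllability with nonnegative inputs, and Smirnov~\cite{smirnov} treated feedback stabilization with inputs in a convex cone. For discrete-time systems, sparse controllability is characterized in~\cite{josephmurthy}, nonnegative sparse controllability in~\cite{joseph}, and sparse stabilizability in~\cite{sriram}. Continuous-time reachability with sparse inputs is studied in~\cite{pouchol}, and~\cite{survey} is a recent survey. These characterizations of sparse control do not ask for a continuous static feedback. Work on sparse feedback has instead managed the discontinuities. Caponigro, Piccoli, Rossi and Tr\'elat~\cite{caponigro} stabilize dissipative systems by periodic, sampled, or hysteresis feedback, and~\cite{yamashita} adds a chattering suppression mechanism to a Lyapunov design.

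\subsubsection{Continuity constraint}
Brockett~\cite{brockett} and Coron~\cite{coron} found topological conditions that continuous stabilization requires, and Kvalheim~\cite{kvalheim} gave a general homotopy obstruction. These conditions are only necessary. In the other direction, Artstein~\cite{artstein} obtains from a smooth control Lyapunov function a stabilizer with relaxed controls, and Coron and Rosier~\cite{coronrosier} obtain a continuous time-varying one. We are not aware of an earlier characterization of continuous static stabilizability under a sparsity constraint.

\subsection{Our contributions}
We show that, for $s\geq2$, Brockett's condition is the only obstruction that sparsity adds to the continuous stabilization of a linear system with nonnegative inputs. The same holds for $s=1$ under the rank hypotheses of Theorem~\ref{thm:main}. The resulting test consists of the three conditions of~\cite{joseph}, with the first imposed only on the closed right half-plane. Theorem~\ref{thm:nonlinear} gives two criteria for nonlinear systems.

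Our feedback alternates among the actuators across thin layers of the state space, so that the state itself serves as a clock. This adapts Gromov's convex integration~\cite{gromov,eliashberg} to a feedback and its Lyapunov function together. The main difficulty is that trajectories must keep crossing the layers while actuators are being exchanged. When $s\geq2$ and the input rank is at least three, we reduce this requirement to a homotopy condition, which for linear systems is decided by one integer.

\begin{table}
\caption{Notation}
\centering
\begin{tabular}{|r|l|}
\hline
$b_j$, $e_j$ & $j$th column of $B$, $j$th unit vector\\
$B_S$ & Columns of $B$ with indices in $S$\\
$|x|$, $\Sp$ & Euclidean norm, unit sphere of $\R^N$\\
$\|u\|_0$ & Size of the support $\supp u$ of $u$\\
$[v,w]$ & Segment joining $v$ and $w$\\
$\posp\{Z\}$ & $\{Zu:u\geq0\}$, inequalities being entrywise\\
$\calC$, $\calL$, $r$ & $\posp\{B\}$, $\spn\{B\}$, $\rank{B}$\\
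\hline
\end{tabular}
\end{table}

\section{Nonnegative Sparse Stabilizability}
Let $A\in\R^{N\times N}$, $B\in\R^{N\times m}$, and let $s\geq1$ be an integer. We consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu
\end{equation}
with inputs in
\begin{equation}
\oms=\{u\in\R^m:u\geq0,\ \|u\|_0\leq s\}.
\end{equation}
We call \eqref{eq:sys} \emph{continuously stabilizable in $\oms$} if there is a continuous map $k$ from a neighborhood of the origin to $\oms$, with $k(0)=0$, such that the origin is asymptotically stable for $\dot x=Ax+Bk(x)$. If solutions are not unique, this refers to all of them. The support of $k(x)$ may depend on $x$.

\section{Preliminaries}
The first result is the discrete-time test with which we compare ours. The other two are used in the proofs. Throughout, $z$ is real whenever it appears in an inequality.

\begin{known}[{\cite[Theorem 1]{joseph}}]\label{thm:joseph}
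The system $x_k=Ax_{k-1}+Bu_k$ is controllable with inputs in $\oms$ if and only if no left eigenvector $z$ of $A$ has $z\tran B=0$, no left eigenvector with a real eigenvalue $\lambda\geq0$ has $z\tran B\leq0$, and $s\geq N-\rank{A}$.
\end{known}

\begin{known}[\cite{brammer}]\label{thm:brammer}
Suppose that no left eigenvector $z$ of $A$ has $z\tran B=0$, and no real one has $z\tran B\leq0$. Then every state of \eqref{eq:sys} can be steered to the origin in finite time by a bounded measurable nonnegative input.
\end{known}

\begin{known}[\cite{brockett}; see \cite{ryan,orsi} for continuous fields]\label{thm:brockett}
If the origin is an asymptotically stable equilibrium of a continuous vector field, then the image of the field contains a neighborhood of the origin.
\end{known}

\section{Necessary and Sufficient Conditions}
\begin{theorem}\label{thm:main}
Suppose that at least one of the following holds:
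\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item\label{H1} $s\geq2$, or $\rank{B}\leq1$.
\item\label{H2} $\rank{B}\geq3$, and either $A$ is nonsingular or no column of $B$ lies in the range or in the null space of $A$.
\item\label{H3} $\rank{[B\ \ AB]}=2\,\rank{B}$.
\end{enumerate}
Then \eqref{eq:sys} is continuously stabilizable in $\oms$ if and only if:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{c1} There is no $z\neq0$ with $z\tran A=\lambda z\tran$, $\operatorname{Re}\lambda\geq0$, and $z\tran B=0$.
\item\label{c2} There is no $z\neq0$ with $z\tran A=\lambda z\tran$, $\lambda\geq0$, and $z\tran B\leq0$.
\item\label{c3} $s\geq N-\rank{A}$.
\end{enumerate}
In that case, let $\alpha\geq0$ be any number such that \ref{c1} and \ref{c2} still hold with $\operatorname{Re}\lambda\geq-\alpha$ and $\lambda\geq-\alpha$. There is a globally Lipschitz $k:\R^N\to\oms$, of class $C^\infty$ away from the origin and with $k(2x)=2k(x)$, such that all closed-loop solutions satisfy
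\begin{equation}\label{eq:decay}
|x(t)|\leq c\,\mathrm{e}^{-\beta t}|x(0)|,\qquad t\geq0,
\end{equation}
for some constants $c$ and $\beta>\alpha$. Conditions \ref{c1}--\ref{c3} are necessary even without \ref{H1}--\ref{H3}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We record some consequences.
\begin{itemize}
\item If $A$ is nonsingular, $\rank{B}\geq3$, and nonnegative inputs can stabilize the system, then one active actuator at a time is enough, whatever the number of unstable modes.
\item If the strengthened form of \ref{c1} or \ref{c2} fails, then from some initial state no nonnegative input achieves \eqref{eq:decay} with $\beta>\alpha$. So, under the theorem, sparsity and continuity leave the supremum of the decay rates unchanged.
\item Hypothesis \ref{H3} holds for every second-order system $\ddot q=A_1q+A_2\dot q+B_0u$ with state $(q,\dot q)$.
\item For $s=1$, the hypotheses cannot all be dropped. Take $A=\operatorname{diag}(1,0)$ and $B=[I\ \ {-I}]$, which satisfy \ref{c1}--\ref{c3}. The system is $\dot x_1=x_1+v_1$, $\dot x_2=v_2$ with $v_1v_2=0$. Suppose that a continuous stabilizer exists, and take a small disc in which the origin is the only equilibrium. If $\dot x_1=0$ at a point with $x_1\neq0$, then $v_1\neq0$ and $v_2=0$, so this point is an equilibrium. Hence $x_1\dot x_1$ has constant sign on each of the half-discs $\pm x_1>0$, and asymptotic stability makes it negative. Thus $v_1\neq0$ and $v_2=0$ on both. By continuity $\dot x_2=0$ on the whole disc, a contradiction.
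\end{itemize}

Applying Theorem~\ref{thm:main} to $[B\ \ {-B}]$, for which \ref{c1} implies \ref{c2}, gives the result for inputs of either sign.
\begin{cor}
Under any of \ref{H1}--\ref{H3}, system \eqref{eq:sys} has a continuous stabilizing feedback with values in $\{u\in\R^m:\|u\|_0\leq s\}$ if and only if $(A,B)$ is stabilizable and $s\geq N-\rank{A}$.
\end{cor}

\subsection{Computational complexity}
As in~\cite{joseph}, Conditions \ref{c1}--\ref{c3} reduce to computing eigenspaces and ranks and solving linear programs. The hypotheses \ref{H1}--\ref{H3} are rank tests. No enumeration of supports is needed. This concerns only the test: our construction of $k$ comes with no bound on its complexity or its Lipschitz constant.

\subsection{Comparison with nonnegative sparse controllability}
\begin{itemize}
\item \emph{Discrete and continuous time:} For $s\geq2$, every pair $(A,B)$ that passes the test of Theorem~\ref{thm:joseph} is continuously stabilizable in $\oms$. Condition \ref{c3}, however, has a different origin. In continuous time it is not needed for controllability, since $\dot x=[I\ \ {-I}]u$ can be steered one coordinate at a time. Here it is the price of continuity.
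\item \emph{Homogeneous feedback:} The system and $\oms$ are invariant under all positive scalings, but our feedback is only invariant under doubling. The next result shows that this loss cannot be avoided. For $A=I$, $B=[I\ \ {-I}]$ and $N\geq3$, a continuous positively homogeneous stabilizer needs $s=N$, whereas Theorem~\ref{thm:main} gives a Lipschitz one with $s=1$.
\end{itemize}
\begin{prop}\label{prop:hom}
If a continuous $k:\R^N\to\oms$ stabilizes \eqref{eq:sys} and $k(tx)=tk(x)$ for all $t>0$, then $s\geq N-\rank{A-\lambda I}$ for every $\lambda\geq0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

\subsection{Control-affine systems}
Consider $\dot x=f(x)+G(x)u$ with $f$ and $G$ smooth on $M=\R^N\setminus\{0\}$. Call a continuous map $k:M\to\R^m_+$ a \emph{stabilizer} if $dV(f+Gk)<0$ for some smooth $V:M\to\R$ that tends to $-\infty$ at the origin and to $+\infty$ at infinity. Thus $\mathrm{e}^V$ is a strict, proper Lyapunov function. Nothing is required of $k$ at the origin.

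\begin{theorem}\label{thm:nonlinear}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $s\geq2$ and $\rank{G(x)}\geq3$ on $M$. A smooth stabilizer with values in $\oms$ exists if and only if there is a homotopy of continuous maps $w_t:M\to\R^m_+$ such that $w_0$ is a stabilizer, $w_1$ takes values in $\oms$, and $f+Gw_t$ never vanishes.
\item Whatever the rank of $G$, suppose that a stabilizer $k$ satisfies $f(x)+G(x)v\neq0$ for all $x\in M$ and $0\leq v\leq k(x)$. Then there is a smooth stabilizer with values in $\Omega_{1+}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}
In (a), the sparse map $w_1$ need not have any stabilizing property.

\section{Conclusions}
For $s\geq2$, we characterized the continuous-time linear systems that admit a continuous, static, nonnegative $s$-sparse stabilizing feedback. We obtained the same characterization for $s=1$ under rank hypotheses. We have not classified the remaining systems with $s=1$. For singular $A$ the test can fail. For nonsingular $A$ the only case left open is $\rank{B}=2$ with $\rank{[B\ \ AB]}\leq3$. It would also be useful to know how small the Lipschitz constant of the feedback can be made.

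\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Necessity}
If \ref{c1} fails, then $z\tran x(t)=\mathrm{e}^{\lambda t}z\tran x(0)$ for every input. If \ref{c2} fails and $z\tran x(0)<0$, then $z\tran x(t)\leq\mathrm{e}^{\lambda t}z\tran x(0)$ for every nonnegative input. Either prevents convergence to the origin. The same formulas rule out \eqref{eq:decay} with $\beta>\alpha$ when a strengthened condition fails. Finally, $\{Ax+Bu:x\in\R^N,u\in\oms\}$ lies in finitely many subspaces of dimension at most $\rank{A}+s$, so Theorem~\ref{thm:brockett} gives \ref{c3}.

\subsection{Descent pairs}
We first work with a smooth system $X(x,u)=f(x)+G(x)u$ on a manifold $M$, and fix $\alpha\geq0$. A \emph{feedback} is a smooth map $w:M\to\R^m_+$, and $X_w(x)=X(x,w(x))$. Cutoffs are smooth with values in $[0,1]$. We use the following terms.
\begin{itemize}
\item Given a smooth one-form $p$, an input $u\geq0$ \emph{descends} at $x$ if $p(X(x,u))<-\alpha$.
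\item A \emph{descent pair} $(p,\kappa)$ has a feedback $\kappa$ that descends everywhere. A \emph{modification} of it is a descent pair $(p+dh,\kappa')$ with $h$ smooth and bounded.
\item Feedbacks $v,w$ are \emph{compatible} if $0\notin[X_v(x),X_w(x)]$ for all $x$.
\item An input $u\geq0$ is \emph{safe} at $x$ if $X(x,v)\neq0$ whenever $0\leq v\leq u$.
\end{itemize}
Four elementary facts are used repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} A continuous $w:M\to\R^m_+$ can be approximated, within any positive continuous tolerance, by a feedback whose support at each $x$ lies in $\supp w(x)$. It suffices to average values $w(x_i)$ with a fine partition of unity. The result can be made equal to $w(x_i)$ near finitely many given points $x_i$.
\item\label{F2} Take finitely many continuous vector fields, each defined on a closed subset of $M$. If at each point the convex hull of those defined there omits $0$, then some smooth one-form is positive on all of them. This follows by separation and a partition of unity.
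\item\label{F3} Given $u\geq0$ and $j$ affine functions on $\R^m$, there is a $j$-sparse $u'\geq0$ with $\supp u'\subseteq\supp u$ at which the functions have the same values as at $u$. This is Carath\'eodory's theorem for cones.
\item\label{F4} If $\rank{G(x)}\geq3$ and $P$ is a subspace of dimension at most two, then the inputs with $X(x,u)\notin P$ are dense in $\R^m_+$.
\end{enumerate}

The first four lemmas are proved in Appendices~\ref{app:osc} and~\ref{app:general}. In them, $F$ is a closed, possibly empty, subset of $M$.

\begin{lemma}\label{lem:osc}
Let $\calR\subseteq M\times\R^m_+$, let $w$ be a feedback, and let $p,\xi$ be smooth one-forms. Suppose that each $x_0$ has a neighborhood $O$ and a smooth map $\gamma:O\times[0,1]\to\R^m_+$ such that
\begin{itemize}
\item $\gamma(x,0)=w(x)$ and $(x,\gamma(x,t))\in\calR$ for all $x,t$;
\item $\xi(X(x_0,\gamma(x_0,t)))>0$ for all $t$;
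\item $\gamma(x_0,1)$ descends at $x_0$.
\end{itemize}
Then there is a descent pair $(p+dh,\kappa)$ with the graph of $\kappa$ in $\calR$, $\xi(X_\kappa)>0$, and $\sup|h|$ as small as desired. If $w$ descends on $F$, we can have $\kappa=w$ and $h=0$ near $F$.
\end{lemma}

\begin{lemma}\label{lem:homotopy}
Let $\rank{G}\geq3$ everywhere and let $(p,\kappa)$ be a descent pair. Let $w_t:M\to\R^m_+$ be a homotopy from $\kappa$ to a feedback $w_1$ such that $X_{w_t}$ never vanishes. Then some modification has a feedback compatible with $w_1$. If $0\notin\conv\{X_{w_t}(x):0\leq t\leq1\}$ for $x\in F$, the pair can be left unchanged near $F$.
\end{lemma}

\begin{lemma}\label{lem:star}
Let $\calR\subseteq M\times\R^m_+$ be \emph{star-shaped}, that is, invariant under $(x,u)\mapsto(x,tu)$ for $0\leq t\leq1$. Let $(p,\kappa)$ be a descent pair with $(x,\kappa(x))\in\calR$ near $F$, and let $\xi$ be a smooth one-form positive on $f$ and $X_\kappa$. Suppose that at each $x_0$ some descending $u$ satisfies $\xi(X(x_0,u))>0$ and $(x,u)\in\calR$ for all $x$ near $x_0$. Then some modification, unchanged near $F$, has a feedback with graph in $\calR$ that is compatible with the zero feedback.
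\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $(p,\kappa)$ be a descent pair.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $s\geq2$ and $\kappa$ is compatible with an $s$-sparse feedback, then some modification has an $s$-sparse feedback.
\item If $\kappa$ is safe everywhere and $1$-sparse near $F$, then some modification, unchanged near $F$, has a $1$-sparse feedback.
\end{enumerate}
\end{lemma}

\subsection{The linear system}
Assume \ref{c1}--\ref{c3}, with $\alpha$ as in the theorem. Let $M$ be the compact quotient of $\R^N\setminus\{0\}$ by $x\sim2x$, and put
\[
X(x,u)=Ax+|x|Bu.
\]
This is a well-defined system on $M$ with input rank $r$. We use forms $p=dV$, where $V-\log|x|$ is a smooth function on $M$. Modifications preserve this class.

It is enough to find a descent pair $(dV,\kappa)$ with $\kappa$ $s$-sparse. Indeed, set $k(x)=|x|\kappa(x)$ and $k(0)=0$. The derivative of $k$ is invariant under doubling and hence bounded, so $k$ is Lipschitz. By compactness, $\dot V\leq-\beta$ for some $\beta>\alpha$, and $V-\log|x|$ is bounded. This gives \eqref{eq:decay}.

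Call a feedback \emph{conic} if it depends only on $x/|x|$. Call a pair conic if its feedback is conic and $V-\log|x|$ also depends only on $x/|x|$. Such objects are determined on $\Sp$, where $X(x,u)=Ax+Bu$. A continuous $w:\Sp\to\R^m_+$ is \emph{regular} if $X_w:\Sp\to\R^N$ has no zero and has degree $(-1)^N$. The feedback of a conic descent pair is regular. Indeed, $dV$ takes the value $1$ on the radial field $x$, so $X_\kappa(x)$ is never a nonnegative multiple of $x$, and $X_\kappa$ is homotopic to $-x$.

The remaining lemmas are proved in Appendix~\ref{app:linear}. The first is a form of the basis decomposition of linear programming~\cite{walkup}, and the second is essentially Smirnov's theorem~\cite{smirnov}. We prove the versions that we need.

\begin{lemma}\label{lem:section}
For a matrix $Z$ with $m$ columns, there is a continuous, positively homogeneous $\sigma_Z:\posp\{Z\}\to\R^m_+$ with $Z\sigma_Z(v)=v$ and the following property. If $S=\supp\sigma_Z(v)$, then the columns of $Z_S$ are independent, and $\sigma_Z(Zu)=u$ for every $u\geq0$ supported in $S$.
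\end{lemma}

We write $\sigma=\sigma_B$.

\begin{lemma}\label{lem:convex}
A conic descent pair exists.
\end{lemma}

\begin{lemma}\label{lem:hopf}
If $r\geq2$, any two regular maps are homotopic through regular maps.
\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $(dV,\kappa)$ be a conic descent pair, $w$ a conic feedback, $T$ a subspace, and $K\subseteq T\cap\Sp$ a compact set. Suppose that $[X_\kappa(x),X_w(x)]$ misses $T$ for $x\in K$. Then the pair can be changed, within any given neighborhood of $K$ in $\Sp$, to a conic descent pair whose feedback equals $w$ near $K$.
\end{lemma}

Let $(dV,\kappa)$ be given by Lemma~\ref{lem:convex}. If $r\leq s$, we replace $\kappa$ by $\sigma(B\kappa)$ and smooth it by \ref{F1}, which finishes the proof. From now on, $r>s$.

\subsection{A regular sparse map}
We construct a regular $w$ with values in $\oms$. If $\det(-A)>0$, take $w=0$. Otherwise, choose a number $\lambda$ and matrices $Z,R\in\R^{d\times N}$ as follows.
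\begin{itemize}
\item If $\det(-A)<0$, then $A$ has an eigenvalue $\lambda>0$. Let $d=1$, let the row $Z$ be a real left eigenvector for $\lambda$, and let $R=-aZ$ with $a>\lambda+\alpha$.
\item If $A$ is singular, let $\lambda=0$ and $d=N-\rank{A}$. Let the rows of $Z$ be a basis of the left null space of $A$, and let $R$ be injective on $\ker A$.
\end{itemize}
In both cases $ZA=\lambda Z$ and $d\leq s$. By \ref{c2} and separation, $\posp\{ZB\}=\R^d$. Put
\begin{equation}\label{eq:formal}
w(x)=\sigma_{ZB}(Rx)\in\oms.
\end{equation}
Let $J$ be a right inverse of $Z$. Every point of the segment $[X_w(x),(A+JR)x]$ is mapped by $Z$ to $(\lambda Z+R)x$. If the segment contains $0$, then $Rx=0$, the segment is the single point $Ax$, and so $x=0$. Thus $X_w$ has no zero on $\Sp$, and its degree is the sign of $\det(A+JR)$.

In the first case, this determinant equals $(1-a/\lambda)\det A$ and has sign $(-1)^N$. In the second, let $Q$ be the reflection along a vector of $\ker A$. Since $A+JRQ=(A+JR)Q$, one of $R$ and $RQ$ gives the sign $(-1)^N$. So $w$ is regular. By \ref{F1}, we may replace it by a smooth regular $s$-sparse map.

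\subsection{The case $s\geq2$}
Here $r\geq3$. Lemma~\ref{lem:hopf} gives a homotopy from $\kappa$ to $w$ without zeros of the field. Lemma~\ref{lem:homotopy} makes the descending feedback compatible with $w$, and Lemma~\ref{lem:sparse}(a) makes it $s$-sparse. This proves the theorem under \ref{H1}.

\subsection{The case $s=1$ under \ref{H3}}
Let $\Pi=\{x:Ax\in\calL\}$ and $\Sigma=\Pi\cap\Sp$. Hypothesis \ref{H3} says that $\calL\cap\Pi=\{0\}$. By Lemma~\ref{lem:hopf} and \ref{F1}, there is a finite chain of conic feedbacks from $\kappa$ to $w$ in which consecutive members are compatible. On $\Sigma$, the segment joining two consecutive fields lies in $\calL\setminus\{0\}$ and so misses $\Pi$. Repeated use of Lemma~\ref{lem:tilt} with $T=\Pi$ gives a descent pair with $\kappa=w$ near $\Sigma$.

Remove from $M$ the rays through $\Sigma$. On what remains, every input is safe. Apply Lemma~\ref{lem:sparse}(b) there, with $F$ the trace of a small closed neighborhood of the removed set. The resulting pair extends to $M$ and has a $1$-sparse feedback.

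\subsection{The case $s=1$ under \ref{H2}}
Call $u\geq0$ \emph{basic} if $\sigma(Bu)=u$. By Lemma~\ref{lem:section}, a nonnegative vector supported within the support of a basic vector is basic. An index $j$ for which $e_j$ is not basic is therefore never used by $\sigma$. We delete these columns of $B$ before constructing $\kappa$ and $w$. This does not affect $\calC$ or our assumptions, and now all $1$-sparse inputs are basic.

Let $K$ be the set of $x\in\Sp$ such that $Ax+Bu=0$ for some $u\in\Omega_{1+}$. If $A$ is nonsingular, $K$ consists of the directions of the vectors $-A^{-1}b_j$. Otherwise \ref{H2} gives $K=\ker A\cap\Sp$, which has two points by \ref{c3}. So $K$ is finite.

\emph{Step 1: making $\kappa$ equal to $w$ near $K$.} We first arrange that $w$ is constant near each $x\in K$, and that
\begin{equation}\label{eq:vertex}
X_w(x)\notin\R x\quad\text{or}\quad X_w(x)=\mu x\ \text{ with }\mu<-\alpha.
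\end{equation}
By \ref{F1}, the smoothing can make $w$ constant near these points without changing its values there. If $A$ is singular, then $X_w(x)$ is a positive multiple of a column of $B$, which is not in $\ker A=\R x$. Suppose that $A$ is nonsingular and $X_w(x)=\mu x$. If $w(x)\neq0$, then \eqref{eq:formal} gives $Zx\neq0$ and $\mu=\lambda-a<-\alpha$. If $w(x)=0$, choose $j$ with $b_j\notin\R x$ and add to $w_j$ a small bump, constant near $x$ and supported where $w=0$. This gives \eqref{eq:vertex} and keeps $w$ regular and $1$-sparse.

In the second alternative of \eqref{eq:vertex}, $w$ already descends near $x$, and we interpolate between $\kappa$ and $w$ with a cutoff. In the first, \ref{F4} lets us perturb $\kappa$ near $x$ so that $X_\kappa(x)\notin\spn\{x,X_w(x)\}$. Then Lemma~\ref{lem:tilt} applies with $T=\R x$. Treating the points one at a time, we obtain $\kappa=w$ near $K$.

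\emph{Step 2: compatibility with the zero feedback.} Let $w_t$ be a homotopy from $\kappa$ to $w$ given by Lemma~\ref{lem:hopf}. For $x\in K$, the path $w_t(x)$ is a loop in $\{u\geq0:Bu\neq-Ax\}$. Along the segments $[u,\sigma(Bu)]$, this set retracts onto a copy of $\calC\setminus\{-Ax\}$. The latter is simply connected, being a convex set of dimension at least three with one point removed.

We can therefore make $w_t$ independent of $t$ near $K$. To do so, first compose it with a self-map of $\Sp$ that differs from the identity only very near $x$ and collapses a small ball about $x$ to $x$. Then insert a contraction of the loop along the radii of a smaller ball. By compactness, no zero of the field is created if the balls are small enough.

Let $M'$ be $M$ without the rays through $K$. On $M'$, every $1$-sparse input is safe. Let $F$ be the trace on $M'$ of a closed neighborhood of these rays, so small that $w_t=w$ near it. All further modifications are made on $M'$ and change nothing near $F$, so they extend to $M$.

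On $M'$, continue the homotopy from $w$ to $0$ by scaling. The field never vanishes. Over $F$, all values of the homotopy lie in $[0,w(x)]$, so the last condition of Lemma~\ref{lem:homotopy} holds. That lemma makes $\kappa$ compatible with the zero feedback.

The pair is no longer conic. To simplify formulas, we divide velocities by $|x|$ and write $X(x,u)=f(x)+Bu$ with $f(x)=Ax/|x|$. When $-f(x)\in\calC$, put $u^*(x)=\sigma(-f(x))$. On $M'$, this vector has at least two nonzero entries. Moreover,
\begin{equation}\label{eq:unsafe}
\text{a basic $u$ is unsafe at $x$}\iff u^*(x)\text{ exists and }u^*(x)\leq u.
\end{equation}
For each two-element index set $S$, let $E_S$ be the set of $x\in M'$ where $u^*(x)$ exists and has support $S$. These sets are pairwise disjoint and closed in $M'$.

\emph{Step 3: leaving the two-dimensional cones.} We arrange that
\begin{equation}\label{eq:edge}
X_\kappa(x)\notin\posp\{B_S\}\qquad\text{for all }x\in E_S.
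\end{equation}
Let $\calR$ be the complement of the set of $(x,u)$ such that $x\in E_S$ and $X(x,u)\in\posp\{B_S\}$ for some $S$. It is open. On $E_S$, the cone $\posp\{B_S\}$ contains $-f$ but not $f$. Since $X(x,tu)=tX(x,u)+(1-t)f$, it follows that $\calR$ is star-shaped. If $(x,u)\notin\calR$, then $\sigma(Bu)$ has two nonzero entries, so $\calR$ contains all pairs with $u$ $1$-sparse.

By Step 2 and \ref{F2}, some $\xi$ is positive on $f$ and $X_\kappa$. At a point $x_0\in E_S$, \ref{F4} gives $u$ arbitrarily close to $\kappa(x_0)$ with $X(x_0,u)\notin\spn\{B_S\}$. At other points take $u=\kappa(x_0)$. Lemma~\ref{lem:star} now gives \eqref{eq:edge}, and $\kappa$ remains compatible with the zero feedback.

\emph{Step 4: making $\kappa$ safe.} Put $\bar\kappa=\sigma(B\kappa)$. This map is continuous and basic, and has the same field as $\kappa$. For $S=\{i,j\}$, consider the closed set $D_S=\{x\in E_S:u^*\leq\bar\kappa\}$. On it, $X_\kappa=B(\bar\kappa-u^*)$, so \eqref{eq:edge} forces $\bar\kappa$ to have a positive entry outside $S$. As the columns used by $\bar\kappa$ are independent, $X_\kappa\notin\spn\{B_S\}$. Define on $D_S$
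\[
u^\pm=\bar\kappa\pm(\bar\kappa_ie_i-\bar\kappa_je_j).
\]
Both inputs are basic, and both are safe by \eqref{eq:unsafe}, since each has a zero entry in $S$. Their velocities agree with $X_\kappa$ modulo $\spn\{B_S\}$, while $f$ is a nonzero vector of that plane. Hence $\conv\{f,X(x,u^+),X(x,u^-)\}$, which contains $X_\kappa$, omits $0$. By \ref{F2}, some $\xi$ is positive on $f$ and $X_\kappa$ everywhere, and on $X(x,u^\pm)$ over each $D_S$.

Every $x_0$ now has a safe descending input $u$ with $\xi(X(x_0,u))>0$:
\begin{itemize}
\item If $\bar\kappa(x_0)$ is safe, take it.
\item If $x_0\in D_S$, one of $u^\pm$ descends, because their mean does.
\item Otherwise $u^*(x_0)$ has at least three nonzero entries. Apply \ref{F3} to $\bar\kappa(x_0)$ and the functions $p(X(x_0,\cdot))$ and $\xi(X(x_0,\cdot))$. The resulting input is basic and $2$-sparse, hence safe by \eqref{eq:unsafe}.
\end{itemize}
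The set of $(x,u)$ with $u$ safe at $x$ is open and star-shaped, and it contains the graph of $\kappa$ near $F$. So Lemma~\ref{lem:star} makes $\kappa$ safe on $M'$, and Lemma~\ref{lem:sparse}(b) then makes it $1$-sparse. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:osc}}\label{app:osc}
We first join the local paths into one family. Shrink each $O$ so that the two strict inequalities assumed at $x_0$ hold throughout $O$. Choose countably many of these data $(O_i,\gamma_i)$, $i\geq1$, and cutoffs $\rho_i$ with compact, locally finite supports in $O_i$, such that the sets $\{\rho_i=1\}$ cover $M$. Let $\omega$ be a cutoff on $\R$, supported in $(0,1)$, with $\omega(1/2)=1$. Define
\[
\Gamma(x,t)=\gamma_i\big(x,\rho_i(x)\omega(t-i)\big)
\]
for $x\in O_i$ and $t\in[i,i+1]$, and $\Gamma(x,t)=w(x)$ otherwise. Then $\Gamma$ is smooth on $M\times\R$, $(x,\Gamma(x,t))\in\calR$, and $Y(x,t)=X(x,\Gamma(x,t))$ satisfies $\xi(Y)>0$. For each $x$, some $\Gamma(x,t)$ descends. Over a compact subset of $M$, the map $\Gamma$ equals $w$ outside a bounded range of $t$, so the estimates below are uniform in $t$.

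Each point has a neighborhood carrying a smooth function $\phi$ with $d\phi(Y(x,t))>0$ for all $t$: take $d\phi=\xi$ at that point. Choose a locally finite family $U_1,U_2,\ldots$ of such open sets, and compact sets $K_l\subset U_l$ that cover $M$. Put $F_l=F\cup K_1\cup\dots\cup K_l$, where $F$ is empty if the last assertion is not wanted. Starting from $p_0=p$ and $\tau_0=0$, we construct one-forms $p_l$ and smooth functions $\tau_l:M\to\R$ such that, with respect to $p_l$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item for each $x\in M$, some $\Gamma(x,t)$ descends;
\item for each $x\in F_l$, $\Gamma(x,\tau_l(x))$ descends.
\end{enumerate}

Suppose that this is done for $l-1$. On $U_l$, put
\[
g(x,t)=\frac{p_{l-1}(Y(x,t))+\alpha}{d\phi(Y(x,t))},
\]
so that descent means $g<0$. Take cutoffs $\chi,\chi'$ with compact support in $U_l$ such that $\chi=1$ on $K_l$ and $\chi'=1$ on $\supp\chi$. Let $t_0=\tau_{l-1}(x)$. By (a) and (b), there are constants $t_1,\ldots,t_n$ and a smooth partition of unity $\pi_0,\ldots,\pi_n$ near $\supp\chi'$ such that $g(x,t_i)<0$ wherever $\pi_i(x)>0$, and $\pi_0=1$ near $F_{l-1}$.

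Divide the circle $\R/\mathbb{Z}$ into consecutive arcs of lengths $\pi_i(x)$, and consider the step function of $\theta$ equal to $t_i$ on the $i$th arc. Convolve it in $\theta$ with a narrow smooth probability density. Since the endpoints of the arcs are smooth in $x$, the result $T(x,\theta)$ is jointly smooth. It equals $\tau_{l-1}(x)$ near $F_{l-1}$. As the density narrows,
\[
\bar g(x)=\int_0^1g(x,T(x,\theta))\,d\theta
\]
tends to $\sum_i\pi_i(x)g(x,t_i)$ uniformly on $\supp\chi$. So we may assume that $\bar g<0$ there. The function
\[
\psi(x,\theta)=\chi(x)\int_0^\theta\big(\bar g(x)-g(x,T(x,\theta'))\big)\,d\theta'
\]
is periodic in $\theta$ and vanishes near $F_{l-1}$. For $\eps>0$, set
\begin{align*}
h_l(x)&=\eps\,\psi(x,\phi(x)/\eps),\qquad p_l=p_{l-1}+dh_l,\\
\tau_l(x)&=(1-\chi'(x))\tau_{l-1}(x)+\chi'(x)T(x,\phi(x)/\eps).
\end{align*}
We have $dh_l=\partial_\theta\psi\,d\phi+O(\eps)$. Thus, on $\supp\chi$, replacing $p_{l-1}$ by $p_l$ turns $g(x,t)$ into
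\begin{equation}\label{eq:newg}
g(x,t)+\chi(x)\big(\bar g(x)-g(x,\tau_l(x))\big)+O(\eps).
\end{equation}
The minimum of \eqref{eq:newg} over $t$ is at most
\[
(1-\chi)\min_tg(x,t)+\chi\bar g+O(\eps),
\]
which is negative for small $\eps$. Off $\supp\chi$ the form is unchanged, so (a) holds. For $x\in K_l$ and $t=\tau_l(x)$, \eqref{eq:newg} equals $\bar g+O(\eps)<0$. Nothing has changed near $F_{l-1}$, so (b) holds.

Step $l$ makes changes only in $U_l$. Hence $\tau_l$ is locally eventually constant in $l$, with smooth limit $\tau$, and $h=\sum_lh_l$ is a locally finite sum. It is as small as desired if each $\eps$ is small enough. The feedback $\kappa(x)=\Gamma(x,\tau(x))$ has all the stated properties.\hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:homotopy}--\ref{lem:sparse}}\label{app:general}
Polygonal paths are parametrized smoothly by pausing at their corners.

\subsection{Proof of Lemma~\ref{lem:homotopy}}
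We first prove one step. Suppose that $\kappa$ is compatible with a feedback $w$, and $w$ with a feedback $w'$. Suppose also that $0\notin\conv\{X_\kappa,X_w,X_{w'}\}$ on a closed set $F'$. We claim that a modification, unchanged near $F'$ and with $h$ arbitrarily small, makes $\kappa$ compatible with $w'$.

Take a cutoff $\chi$, equal to $1$ near $F'$ and supported where this triangle omits $0$. Replacing $w$ by $(1-\chi)w+\chi\kappa$ preserves both compatibilities, so we may assume that $w=\kappa$ near $F'$. By \ref{F2}, choose $\xi$ positive on $X_w$ and $X_\kappa$. The set
\[
\calR=\{(x,u):0\notin[X_{w'}(x),X(x,u)]\}
\]
is open. At a point $x_0$, use \ref{F4} to choose $u$ close to $\kappa(x_0)$ with
\[
X(x_0,u)\notin\spn\{X_w(x_0),X_{w'}(x_0)\}.
\]
Then $u$ descends, $\xi(X(x_0,u))>0$, and the triangle with these three velocities as vertices omits $0$. Hence $\{x\}\times[w(x),u]\subseteq\calR$ for $x$ near $x_0$. Lemma~\ref{lem:osc}, applied to these segments, proves the claim.

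By fine approximation, we may assume that the homotopy is smooth and is constant in $t$ near and beyond $t=1$. Choose a smooth $\delta:M\to(0,1]$ so small that consecutive feedbacks $w^n(x)=w_{n\delta(x)}(x)$, $n\geq0$, are compatible. Apply the claim successively to $(w^n,w^{n+1})$, with $F'=F\cup\{n\delta\geq1\}$ and $|h|\leq2^{-n}$. The triangle condition holds on $F$ because $\kappa$ is still $w_0$ there. It holds on $\{n\delta\geq1\}$ because $w^n=w^{n+1}$ there. Near any point only finitely many steps make a change, and the limit is the required pair.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:star}}
Let $w=\chi\kappa$, where the cutoff $\chi$ equals $1$ near $F$ and is supported where $(x,\kappa(x))\in\calR$. Apply Lemma~\ref{lem:osc} to the polygonal paths from $w(x)$ to $0$ to $u$. The new feedback is compatible with the zero feedback, since $\xi$ is positive on both fields.\hfill$\blacksquare$

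\subsection{Proof of Lemma~\ref{lem:sparse}}
(a) Let $w$ be the compatible $s$-sparse feedback, and let $\xi$ be positive on $X_w$ and $X_\kappa$. Fix $x_0$ and put $a(v)=\xi(X(x_0,v))$. By \ref{F3} applied to $\kappa(x_0)$, there is a descending $2$-sparse $u$ with $a(u)>0$. By \ref{F3} again, there are $1$-sparse vectors $u'$ and $w'$, supported within $\supp u$ and $\supp w(x_0)$ respectively, with $a(u')>0$ and $a(w')>0$. Consider the polygonal path
\[
w(x)\to w(x_0)\to w'\to u'\to u.
\]
For $x$ near $x_0$ we have $\supp w(x_0)\subseteq\supp w(x)$. As $s\geq2$, the whole path therefore lies in $\oms$. For $x=x_0$, the affine function $a$ is positive at its corners and so along it. Apply Lemma~\ref{lem:osc} with $\calR=M\times\oms$.

(b) Apply \ref{F2} to the velocities at the vertices of the box $\{v:0\leq v\leq\kappa(x)\}$. This gives $\xi$ with $\xi(X(x,v))>0$ on the whole box. At a point $x_0$, put $a_0=\xi(f)$ and $a_j=\kappa_j\,\xi(Ge_j)$. Then $a_0>\sum_{j=1}^m\max\{-a_j,0\}$. Choose weights $\theta_j>\max\{-a_j,0\}/a_0$ with sum $1$, and let $u^j=(\kappa_j/\theta_j)e_j$. We have
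\[
\xi(X(x_0,u^j))=a_0+a_j/\theta_j>0
\]
for every $j$. Since $\kappa(x_0)=\sum_j\theta_ju^j$ descends, some $u^j$ descends. Apply Lemma~\ref{lem:star} with $\calR=M\times\Omega_{1+}$.\hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:section}--\ref{lem:tilt}}\label{app:linear}
\subsection{Proof of Lemma~\ref{lem:section}}
Up to scaling, $\ker Z$ has finitely many nonzero vectors of minimal support. Choose $c\in\R^m$ with positive entries that is orthogonal to none of them, and minimize $c\tran u$ over $u\geq0$ with $Zu=v$. A minimizer uses independent columns, since otherwise moving along one of these kernel vectors lowers the cost. It is unique, since the midpoint of two distinct minimizers would use dependent columns. Call it $\sigma_Z(v)$, and let $S$ be its support.

If some $u\geq0$ supported in $S$ were not the minimizer for $Zu$, then $\sigma_Z(v)+\eps(\sigma_Z(Zu)-u)$ would be feasible and cheaper for small $\eps>0$. So $\sigma_Z(Zu)=u$. In particular, $\sigma_Z$ is linear on each of finitely many closed cones $\posp\{Z_S\}$ that cover its domain, and hence is continuous.\hfill$\blacksquare$

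\subsection{Proof of Lemma~\ref{lem:convex}}
Choose $\beta>\alpha$ such that no eigenvalue of $A$ has real part in $[-\beta,-\alpha)$. Let $W$ be the spectral subspace for the eigenvalues with real part less than $-\beta$. Theorem~\ref{thm:brammer} applies to the quotient of \eqref{eq:sys} by $W$. So every state can be steered into $W$ by a bounded nonnegative input, after which we apply the zero input. Therefore
\[
\nu(x)=\inf_{u(\cdot)\geq0}\ \sup_{t\geq0}\ \mathrm{e}^{\beta t}\max\{|x(t)|,|u(t)|\},\qquad x(0)=x,
\]
is finite. It is convex and positively homogeneous, and $\nu(x)\geq|x|$.

For small $\eps>0$, take an input within $\eps^2$ of the infimum. Then
\begin{align*}
\nu(x(\eps))&\leq\mathrm{e}^{-\beta\eps}(\nu(x)+\eps^2),\\
x(\eps)&=x+\eps(Ax+Bu_\eps)+O(\eps^2),
\end{align*}
where $u_\eps\geq0$, the mean of the input over $[0,\eps]$, is bounded. A limit point $u$ of $u_\eps$ satisfies $\nu'(x;Ax+Bu)\leq-\beta\nu(x)$.

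The directional derivative $\nu'(x;v)$ is convex in $v$ and upper semicontinuous in $(x,v)$. Fix $\beta'\in(\alpha,\beta)$. A partition of unity on $\Sp$ then gives a conic feedback $\kappa$ with $\nu'(x;X_\kappa(x))\leq-\beta'\nu(x)$. Its flow $\Phi_t$ is smooth on $\R^N\setminus\{0\}$, commutes with positive scalings, and satisfies $|\Phi_t(x)|\leq c\,\mathrm{e}^{-\beta't}|x|$. Put
\[
V(x)=\frac1T\int_0^T\log|\Phi_t(x)|\,dt.
\]
Then $dV(X_\kappa)=T^{-1}\log(|\Phi_T(x)|/|x|)<-\alpha$ for large $T$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hopf}}
Let $\Pi=\{x:Ax\in\calL\}$ and $\Sigma=\Pi\cap\Sp$. Condition \ref{c1} at $\lambda=0$ gives $A\R^N+\calL=\R^N$. Hence $\dim\Pi=r$, and $A$ maps $\Pi^\perp$ isomorphically onto a complement of $\calL$. A field $Ax+Bw(x)$ can vanish only on $\Pi$.

Extend a regular $w$ to $\R^N$ by $w(tx)=tw(x)$, $t\geq0$, and let $P$ be the orthogonal projection onto $\Pi$. The straight-line homotopy from $w$ to $w\circ P$ creates no zero on $\Sp$. The field of $w\circ P$ is the direct sum of $A|_{\Pi^\perp}$ and the field of $w$ on $\Pi$. So the degree of $X_w$ is a fixed sign times the degree of its restriction $\Sigma\to\calL\setminus\{0\}$. The restrictions $g_0,g_1$ belonging to our two regular maps thus have the same nonzero degree.

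It suffices to join $g_0$ to $g_1$ by nowhere zero maps $\tilde g_t$ with $\tilde g_t(x)-Ax\in\calC$. Indeed, we then take the inputs $\sigma(\tilde g_t(x)-Ax)$ and extend them through $P$. At the two ends, we join $w$ to $\sigma(Bw)$ by a segment, which does not change the field. If $\calC=\calL$, Hopf's theorem~\cite[Corollary 4.25]{hatcher} provides $\tilde g_t$.

Otherwise, fix $c$ in the interior of $\calC$ relative to $\calL$, and let $D$ be the set of $x\in\Sigma$ for which $-Ax$ lies in this interior. If $g_i(x)=-\mu c$ with $\mu>0$, then $x\in D$. So $D$ is nonempty, because the degree is nonzero, and both maps avoid the ray $-\R_+c$ outside $D$. The set $D$ is the trace on $\Sigma$ of an open convex cone that omits the origin. It is therefore an open cell, and collapsing $\Sigma\setminus D$ to a point is a map of degree $\pm1$ onto a sphere.

Move each $g_i$ along straight lines to the constant $c$ outside $D$, cutting this motion off just inside $D$. Then apply Hopf's theorem for based maps on the quotient sphere. We obtain a homotopy $g_t:\Sigma\to\calL\setminus\{0\}$ from $g_0$ to $g_1$ that avoids $-\R_+c$ outside $D$.

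For $y\in\calL$, let $\mu(y)$ be the least $\mu\geq0$ with $y+\mu c\in\calC$. This is a finite convex function, so it is continuous. Set
\[
\tilde g_t(x)=g_t(x)+\mu(g_t(x)-Ax)\,c.
\]
Then $\tilde g_t(x)-Ax\in\calC$, and $\tilde g_i=g_i$ for $i=0,1$. If $\tilde g_t(x)=0$, then $\mu>0$ and $g_t(x)=-\mu c$, so $x\in D$. But $\mu>0$ also places $\tilde g_t(x)-Ax=-Ax$ on the relative boundary of $\calC$, a contradiction.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:tilt}}
Separation and a partition of unity give a smooth $\eta:\Sp\to T^\perp$ with $\eta\tran X_\kappa>0$ and $\eta\tran X_w>0$ on $K$. Put $\phi(x)=\eta(\hat x)\tran\hat x$, where $\hat x=x/|x|$. Since $\eta$ and its derivatives lie in $T^\perp$, we have $\phi=0$ and $d\phi=\eta\tran$ on $K$.

Let $\chi$ be a cutoff depending only on $\hat x$, equal to $1$ near $K$, and supported in the part of the given neighborhood where $d\phi(X_\kappa)>0$. Define $V'=V-a\eps\chi\arctan(\phi/\eps)$. Then
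\[
dV'=dV-\frac{a\chi}{1+\phi^2/\eps^2}\,d\phi+O(a\eps).
\]
Choose $a$ so large that $w$ descends on $K$ for $dV-a\,d\phi$. For small $\eps$, with respect to $dV'$, the feedback $\kappa$ still descends everywhere and $w$ descends near $K$. Interpolating between them with a cutoff gives the required pair.\hfill$\blacksquare$

\section{Proofs of Proposition~\ref{prop:hom} and Theorem~\ref{thm:nonlinear}}\label{app:rest}
\subsection{Proof of Proposition~\ref{prop:hom}}
If $Ax+Bk(x)=\mu x$ with $x\neq0$ and $\mu\geq0$, then $\eps\,\mathrm{e}^{\mu t}x$ is a solution for every $\eps>0$, contrary to asymptotic stability. So, for $\lambda\geq0$ and $x\neq0$, the vector $(A-\lambda I)x+Bk(x)$ is never a nonnegative multiple of $x$. This map is therefore homotopic to $-x$ on $\Sp$ and, being homogeneous, is onto $\R^N$. Its image lies in finitely many subspaces of dimension at most $\rank{A-\lambda I}+s$.\hfill$\blacksquare$

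\subsection{Proof of Theorem~\ref{thm:nonlinear}}
Take $\alpha=0$ and $p=dV$. Adding a bounded function to $V$ preserves its limits, so modifications preserve stabilizers. By \ref{F1}, the given stabilizer and the map $w_1$ may be assumed smooth, because descent, safety and the absence of zeros are open conditions. In (a), sufficiency follows from Lemma~\ref{lem:homotopy} and Lemma~\ref{lem:sparse}(a), and the constant homotopy shows necessity. Part (b) is Lemma~\ref{lem:sparse}(b) with $F$ empty.\hfill$\blacksquare$

\end{document}
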